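# On the Dimension Needed to Preserve Smoothness in the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation-based gradient methods need a loss that is Hölder smooth in the data, and they need data of low dimension. The Johnson–Lindenstrauss (JL) lemma has been proposed as a way to meet the second requirement. We ask whether the first one survives it. Specifically, how many dimensions are needed to embed $n$ points so that every function of Hölder order $\ell$ remains one, up to a constant factor in its norm and an additive error $\varepsilon$? The answer has a threshold at $\ell=2$. For $1<\ell\le2$, the optimal dimension is $\Theta(\varepsilon^{-2+2/\ell}\log n)$, and one Gaussian matrix attains it for all functions at once. For every $\ell>2$, it is $\Theta(n)$, even for nonlinear embeddings. We also determine how much the norm must grow at a prescribed dimension, up to constants for $\ell\le2$ and up to logarithms for $\ell>2$. The upper bounds rest on a Lipschitz version of Douglas's factorization lemma.

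## I. Introduction

Empirical risk minimization (ERM) seeks a minimizer of $F(\theta)=\frac1n\sum_{i=1}^nf(x_i;\theta)$, and an exact gradient of $F$ costs $n$ oracle calls. Jadbabaie, Makur, and Shah [2] showed that fewer calls suffice if the partial derivatives $x\mapsto\partial f(x;\theta)/\partial\theta_j$ are smooth, since they can then be interpolated from a grid. Lee, Lu, and Makur [1] developed this idea into piecewise polynomial interpolation-based gradient descent (PPI-GD). For strongly convex losses with $p$ parameters, Hölder order $\ell$, and data dimension $d=O(\log^{0.49}n)$, their oracle complexity bound is $\tilde O((p/\varepsilon)^{d/(2\ell)})$.

Most datasets have far larger dimension. The remedy suggested in [1] is to reduce the dimension first, for instance to $O(\log n)$ by the JL lemma. After such a reduction, however, the functions to be interpolated are functions of the *reduced* data. The JL lemma preserves distances, and hence Hölder classes of order $\ell\le1$. It says nothing about higher orders, and these are what make the exponent $d/(2\ell)$ small.

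In this paper, we determine which Hölder classes admit a JL lemma, and in what dimension.

### A. Main Contributions

1. For $1<\ell\le2$, we show that a Gaussian projection to $d$ dimensions inflates the Hölder norm of every function by at most $O(1+(\log n/d)^{\ell/2}\varepsilon^{1-\ell})$ (Theorem 1). No embedding does better (Theorem 6).
2. For $\ell>2$, we show that constant inflation requires $d=\Omega(n)$. We also find the optimal inflation, up to logarithms, for $d$ up to a power of $n$ (Theorems 1 and 6).
3. We construct a 1-Lipschitz map that transfers linear functionals between two Euclidean spaces (Proposition 2). This is what allows one projection to serve all functions simultaneously.
4. We show that affine dimension reduction can cancel the benefit of high-order smoothness for PPI-GD, even in least squares regression (Proposition 8).

**Table I.** Dimension needed for constant inflation at additive error $\varepsilon$. Parameter ranges are given in Section III.

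| Functions | Order | Dimension |
|---|---|---|
| Hölder ball | $\ell\le1$ | $O(\log n)$ [4], [5] |
| Hölder ball | $1<\ell\le2$ | $\Theta(\varepsilon^{-2+2/\ell}\log n)$ (Corollary 7) |
| Hölder ball | $\ell>2$ | $\Theta(n)$ (Corollary 7) |
| Generalized linear models | $\ell>2$ | $\varepsilon^{-2+2/\ell}$ up to powers of $\log n$ (Theorems 1 and 6) |

### B. Related Literature

Gradient methods that exploit smoothness in the data are studied in [1]–[3], always with smoothness assumed in the space where interpolation takes place. The JL lemma [4] and McShane's extension theorem [5] settle our question for $\ell\le1$. Larsen and Nelson [6] proved that the JL dimension is optimal for preserving distances. Random projections have also been analyzed for a fixed linear predictor [7] and for data on a smooth manifold [8]. We know of no earlier result on preserving a Hölder class of order above one on an arbitrary dataset.

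The closest work concerns terminal embeddings. Mahabadi et al. [10] and Narayanan and Nelson [11] use duality to assign to each vector a low-dimensional vector having nearly the same inner products with the data. We use the convex hull form of the JL lemma from [11], which also follows from [9]. What we need in addition is that the assignment be Lipschitz. Hölder continuity of related assignments is studied in [12]. The exact, linear counterpart of our Proposition 2 is Douglas's lemma [13].

We rely on the dimension-free extension theorems of Wells [14], Le Gruyer [15], and Azagra and Mudarra [17], and on the explicit formula of Azagra, Le Gruyer, and Mudarra [16]. The idea that a convex envelope inherits one-sided regularity comes from [16], [18]. See [19] for a recent extension formula of higher order. Order two is also the threshold for uniform approximation by smooth functions on Hilbert space [20], [21].

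Our lower bounds use the width estimate of Garnaev and Gluskin [22] and Warren's theorem [23]. The latter is applied as in the sign-rank argument of Alon, Frankl, and Rödl [24].

### C. Outline

Section II defines the problem and lists the results that we quote. Section III states and discusses our results. Sections IV and V prove the upper and lower bounds, respectively, and Section VI concludes.

## II. Formal Model and Setup

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\|D^jg(x)\|$ for the operator norm of the $j$th derivative as a multilinear form. For real $\ell>1$, let $k=\lceil\ell\rceil-1$ and
$$
[g]_\ell=\sup_{x\ne x'}\frac{\|D^kg(x)-D^kg(x')\|}{|x-x'|^{\ell-k}},\qquad
\|g\|_\ell=\max\Big\{[g]_\ell,\ \max_{0\le j\le k}\sup_x\|D^jg(x)\|\Big\}.
$$
The degree-$k$ Taylor polynomial of $g$ at $x'$ has error at most $[g]_\ell|x-x'|^\ell$ at $x$.

Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ and $\gtrsim$ depend only on $\ell$. We take $n$ larger than an absolute constant and $0<\varepsilon\le1/2$.

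Fix a smooth radial cutoff $\chi$ that equals $1$ for $|x|\le2$ and $0$ for $|x|\ge3$, with the same profile in every dimension. By the Leibniz rule, $\|\chi g\|_\ell$ is at most $C$ times the corresponding norm of $g$ on the ball of radius $3$.

### B. Problem Statement

Let $X=\{x_1,\dots,x_n\}\subset\mathbb R^D$, where $D$ is arbitrary, and let $\phi:X\to\mathbb R^d$. The *inflation* $K_\ell(\phi,\varepsilon)$ is the infimum of the numbers $K$ with the following property. For every $g:\mathbb R^D\to\mathbb R$ with $\|g\|_\ell\le1$, there is $h:\mathbb R^d\to\mathbb R$ with $\|h\|_\ell\le K$ and
$$
\max_{x\in X}|h(\phi(x))-g(x)|\le\varepsilon. \tag{1}
$$
In ERM, $g$ is a partial derivative of the loss at some parameter vector. One map must serve all $g$, because the iterates of an algorithm run on the reduced data depend on $\phi$.

### C. Assumptions

We impose two normalizations.

1. *(Bounded data)* $X$ lies in the unit ball.
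2. *(No dilation)* $\phi$ is 1-Lipschitz. It may be nonlinear and may depend on $X$.

Some condition like the second is necessary, since spreading the points far apart makes every bounded function smooth. Under these assumptions, the quantity we study is
$$
K^*_\ell(n,d,\varepsilon)=\sup_{|X|\le n}\ \inf_\phi K_\ell(\phi,\varepsilon).
$$
It is nonincreasing in $d$.

### D. Quoted Results

Affine functions $T_i(y)=a_i+\langle b_i,y-y_i\rangle$ are called *$(\lambda,M)$-compatible* if, for all $i,j$,
$$
|T_i(y_j)-a_j|\le M|y_i-y_j|^\lambda,\qquad |b_i-b_j|\le M|y_i-y_j|^{\lambda-1}.
$$

**F1** [9]. Let $\Phi\in\mathbb R^{d\times D}$ have independent $N(0,1/d)$ entries. Let $\mathcal T$ be a symmetric subset of the unit ball, and let $w=\mathbb E\sup_{v\in\mathcal T}\langle\xi,v\rangle$ for a standard Gaussian vector $\xi$. With probability at least $1-2e^{-t^2}$,
$$\sup_{v\in\mathcal T}\big||\Phi v|-|v|\big|\le C(w+t)/\sqrt d.$$

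**F2** [17]. If $1<\lambda\le2$ and the $T_i$ are $(\lambda,M)$-compatible, there is $h$ with $h(y_i)=a_i$, $\nabla h(y_i)=b_i$, and $[h]_\lambda\le CM$. The constant does not depend on the dimension.

**F3** [14], [15]. A function with $h(y_i)=a_i$, $\nabla h(y_i)=b_i$, and $[h]_2\le M$ exists if and only if, for all $i,j$,
$$
\Big|a_j-a_i-\tfrac12\langle b_i+b_j,y_j-y_i\rangle\Big|\le\frac M4|y_i-y_j|^2-\frac{|b_i-b_j|^2}{4M}.
$$

**F4** [22]. Every subspace of $\mathbb R^n$ of codimension at most $m<n$ contains a vector $z$ with $\|z\|_1=1$ and $|z|\ge c\min\{1,\sqrt{\log(en/m)/m}\}$.

**F5** [23]. If $N\ge V$, then $N$ real polynomials of degree at most $t$ in $V$ variables realize at most $(4etN/V)^V$ sign vectors in $\{\pm1\}^N$.

## III. Main Results and Discussion

### A. Construction

The embedding is the usual Gaussian matrix $\Phi$ of F1. The work lies in building $h$ from $g$, which takes four steps.

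1. At each reduced point $y_i=\Phi x_i$, prescribe the value $g(x_i)$ and the slope $\Psi(\nabla g(x_i))$, where $\Psi$ is the map of Proposition 3 below.
2. Keep only a maximal $\delta$-separated subset of the data.
3. Extend the remaining values and slopes to $\mathbb R^d$. Use F2 if $\ell\le2$ and Lemma 4 if $\ell>2$.
4. Multiply by $\chi$.

This construction ignores all derivatives of $g$ beyond the first. The lower bounds will show that little is lost by doing so.

### B. Upper Bounds

Define
$$
\Lambda=1+\varepsilon^{1-\ell/2}+\Big(\frac{\log n}{d}\Big)^{\ell/2}\varepsilon^{1-\ell}.
$$
The last term can be removed by increasing $d$. The middle term cannot, and it stays bounded as $\varepsilon\to0$ exactly when $\ell\le2$.

**Theorem 1** (JL lemma for Hölder classes). *Let $X$ consist of $n$ points in the unit ball, and let $d\ge C\log n$. With probability at least $1-1/n$, the map $\Phi$ changes distances in $X$ by a factor of at most $2$, and for all $\varepsilon$,*
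$$
K_\ell(\Phi,\varepsilon)\lesssim\begin{cases}\Lambda,&1<\ell\le2,\\ \Lambda\,(\log n)^{\ell/2-1},&\ell>2.\end{cases}
$$
*The same bounds hold for the inverse map $\Phi X\to X$. Moreover, if $\ell>2$, then every $g(x)=\langle a,x\rangle$ with $|a|\le1$ admits an $h$ satisfying (1) and*
$$
\|h\|_\ell\lesssim1+d^{-\ell/2}\Big(\frac{\log n}{\varepsilon}\Big)^{\ell-1}. \tag{2}
$$

Since $\Phi/2$ is 1-Lipschitz on $X$, the bounds also apply to $K^*_\ell$. We note two consequences.

First, consider the Zolotarev-type distance $\zeta_\ell(\mu,\nu)=\sup_{\|g\|_\ell\le1}\int g\,d(\mu-\nu)$. If $\ell\le2$ and $d\ge C\varepsilon^{-2+2/\ell}\log n$, then $\Phi$ preserves $\zeta_\ell$ between all pairs of distributions on $X$, up to a constant factor and an additive $2\varepsilon$.

Second, partial derivatives of generalized linear losses have the form $\varphi(\langle a_1,x\rangle,\dots,\langle a_r,x\rangle)$ for a fixed smooth $\varphi$. By (2) and the chain rule, they keep smoothness of any order $\ell>2$ in dimension $C(\log n/\varepsilon)^{2-2/\ell}$. The error is $O(\varepsilon)$, and the constants depend on $\varphi$ and on the norms of the $a_j$.

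Theorem 1 is proved in Section IV from three auxiliary results. The first is the main one.

**Proposition 2** (Lipschitz factorization). *Let $(V,\|\cdot\|)$ be a finite-dimensional normed space. Let $P:V\to\mathbb R^D$ and $Q:V\to\mathbb R^d$ be linear maps such that*
$$
|Pu|^2\le|Qu|^2+\|u\|^2\qquad\text{for all }u\in V.
$$
*Then there is a 1-Lipschitz map $\Psi:\mathbb R^D\to\mathbb R^d$ with $\Psi(0)=0$ and*
$$
|\langle a,Pv\rangle-\langle\Psi(a),Qv\rangle|\le6|a|\,\|v\|\qquad\text{for all }a\in\mathbb R^D,\ v\in V.
$$

For a single $a$, the Hahn–Banach theorem gives a suitable vector $\Psi(a)$. The Lipschitz dependence on $a$ is what lets a Hölder gradient field remain Hölder. We use it in the following form.

**Proposition 3.** *Let $x_1,\dots,x_n\in\mathbb R^D$ be distinct, let $y_1,\dots,y_n\in\mathbb R^d$, and put $r_{ij}=|x_i-x_j|$. Suppose that $\eta>0$ and that, for all real $(u_{ij})_{i<j}$,*
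$$
\Big|\sum u_{ij}(x_i-x_j)\Big|\le\Big|\sum u_{ij}(y_i-y_j)\Big|+\eta\sum|u_{ij}|r_{ij}. \tag{3}
$$
*Then for each $\beta\in(0,1]$ there is a $\sqrt{1+\beta}$-Lipschitz map $\Psi$ with $\Psi(0)=0$ and*
$$
|\langle a,x_i-x_j\rangle-\langle\Psi(a),y_i-y_j\rangle|\le9\eta\beta^{-1/2}|a|\,r_{ij}\qquad\text{for all }a,i,j.
$$

In general, $\Psi$ cannot be linear. For the origin and the standard basis vectors, a linear $\Psi$ with $\beta=1$ would give a rank-$d$ matrix whose rows are within $9\eta$ of those of the identity. For small $\eta$, this forces $d=\Omega(n)$.

The third result handles orders above two. Gaussian smoothing at scale $s$ can move a function with bounded Hessian by about $s^2d$. For a suitable extension, $d$ can be replaced by $\log n$.

**Lemma 4.** *Suppose that at most $n$ affine functions $T_i$ on $\mathbb R^d$ are $(2,M)$-compatible, with $M>0$. For every $s>0$, there is a $C^\infty$ function $h$ such that, for all $i$, all $y$, and all $j\ge2$,*
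$$
|h(y)-T_i(y)|\le CM\big(|y-y_i|^2+s^2\log n\big),\qquad\|D^jh(y)\|\le C_jMs^{2-j}.
$$

At the threshold order, the Hölder constant can be preserved almost exactly.

**Proposition 5.** *Let $X$ be as in Theorem 1, let $0<\gamma\le1$, and let $d\ge C\gamma^{-3}\varepsilon^{-1}\log n$. With probability at least $1-1/n$, every $g$ with $|\nabla g|\le1$ and $[g]_2\le1$ admits an $h$ satisfying (1) for $\phi=\Phi$ with $[h]_2\le1+\gamma$.*

### C. Lower Bounds

**Theorem 6** (Lower bounds for arbitrary embeddings).

1. *If $1<\ell\le2$ and $\log n\le d\le n^{0.99}$, then $K^*_\ell(n,d,\varepsilon)\gtrsim\Lambda$.*
2. *If $\ell>2$ and $d\le cn^{1/k}$, then*
$$K^*_\ell(n,d,\varepsilon)\gtrsim1+\varepsilon^{1-\ell/2}+d^{-\ell/2}\varepsilon^{1-\ell}.$$
3. *Let $\ell>2$ and $K\ge1$. There are $\varepsilon_0>0$ and $n_0$, depending on $\ell$ and $K$, such that for $\varepsilon\le\varepsilon_0$ and $n\ge n_0$,*
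$$K^*_\ell(n,d,\varepsilon)<K\quad\Longrightarrow\quad d\ge cn/K^2.$$

Part 1 matches Theorem 1 up to constants, and part 2 matches it up to powers of $\log n$. The proof of part 2 uses only $O(d)$ functions, which the embedding may know in advance. Its last term is already forced by linear functions, so (2) is also optimal up to logarithms in this range.

**Corollary 7** (Threshold at order two). *Fix $\ell>1$ and a sufficiently large constant $K$. Let $d^*$ be the least $d$ with $K^*_\ell(n,d,\varepsilon)<K$. For large $n$ and $n^{-0.9}\le\varepsilon\le\varepsilon_0(\ell,K)$,*
$$
d^*=\begin{cases}\Theta(\varepsilon^{-2+2/\ell}\log n),&1<\ell\le2,\\ \Theta(n),&\ell>2,\end{cases}
$$
*with constants depending on $\ell$ and $K$.*

The reason for the threshold is as follows. Above order two, the quadratic part of $g$ on a small cluster can no longer be absorbed into the Taylor remainder of $h$. A quadratic form of unit operator norm can assign arbitrary signs to $n$ orthogonal vectors. In $\mathbb R^d$, such a form has Frobenius norm at most $\sqrt d$, which is too small to reproduce random signs unless $d$ is proportional to $n$.

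### D. Consequence for Oracle Complexity

To reach gradient accuracy $\varepsilon$, PPI-GD uses at least $(L_h/\varepsilon)^{1/\ell}$ grid points per axis [1, Lemma 6]. Here $\ell$ is an integer, and $L_h$ bounds the Lipschitz constants, with respect to $\|\cdot\|_1$, of the data derivatives of order $\ell-1$. The next result uses these conventions and allows $\ell$ to grow with $n$. It does not need Assumption 2.

**Proposition 8.** *Let $\ell\ge2$ be an integer, and put $q=\lceil20\log_2\ell\rceil$ and $p=qd$. Suppose that $n\ge q\binom{d+\ell-1}{d}$ and $\varepsilon\le1/(2\sqrt p)$. There is a least squares problem with $p$ parameters and $2n$ feature vectors in the unit ball that has the following property.*

*Let $\phi$ be any affine map sending these vectors into $[0,1]^d$. If $h_1,\dots,h_p$ have Hölder constant $L_h$ and reproduce the $p$ partial derivatives of the loss at $\theta=0$ in the sense of (1), then*
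$$
(L_h/\varepsilon)^{1/\ell}\ge\frac1{2\varepsilon d\sqrt p}.
$$

For large $n$, the condition on $n$ holds whenever $d+\ell\le\frac12\log_2n$. It also holds for fixed $\ell$ and $d=O(\log n)$. Thus, after principal component analysis or a random projection, the grid rule can require about $1/\varepsilon$ points per axis, up to factors polynomial in $d$ and $\log\ell$. This is the resolution needed for a loss whose gradient is merely Lipschitz in the data.

## IV. Proofs of Upper Bounds

We begin with the factorization result.

*Proof of Proposition 2.* Let $q(u)=|Qu|^2-|Pu|^2$, so that $q(u)\ge-\|u\|^2$. Let $\Gamma$ be the convex envelope of $2\|u\|^2+q(u)$. Then $\Gamma$ is finite and convex, $\Gamma(u)\ge\|u\|^2$, and $\Gamma(0)=0$.

The envelope of a function at $u$ is the infimum of its expected value at $u+\xi$, over finitely supported random vectors $\xi$ with mean zero. Since $q$ is a quadratic form, $\mathbb Eq(u+\xi)=q(u)+\mathbb Eq(\xi)$. Hence $\Gamma=q+R$, where
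$$
R(u)=\inf_\xi\mathbb E\big[2\|u+\xi\|^2+q(\xi)\big].
$$

*Step 1: regularity of $R$.* Comparing with $\xi=0$, we may restrict the infimum to those $\xi$ whose value is at most $2\|u\|^2$. For such $\xi$, put $\sigma^2=\mathbb E\|u+\xi\|^2$. Then
$$
2\|u\|^2\overset{(a)}\ge2\sigma^2-\mathbb E\|\xi\|^2\overset{(b)}\ge2\sigma^2-(\sigma+\|u\|)^2,
$$
where (a) uses $q\ge-\|\cdot\|^2$ and (b) is Minkowski's inequality. It follows that $\sigma\le3\|u\|$. Using the same $\xi$ at $u+v$ and taking the infimum gives
$$
R(u+v)\le R(u)+12\|u\|\,\|v\|+2\|v\|^2. \tag{4}
$$

*Step 2: definition of $\Psi$.* Let
$$
\Omega(u)=\Gamma(u)+|Pu|^2+|Qu|^2=R(u)+2|Qu|^2.
$$
For each $a$, choose a minimizer $u_a$ of the continuous, coercive function $\Omega(u)-\langle a,Pu\rangle$, and set $\Psi(a)=4Qu_a$. The minimum value is at most $0$, so
$$
\|u_a\|^2\le|a|\,|Pu_a|-|Pu_a|^2\le|a|^2/4. \tag{5}
$$
In particular, $\Psi(0)=0$.

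*Step 3: Lipschitz continuity.* Put $w=u_a-u_{a'}$. Since $\Gamma$ is convex, the objective for $a$ is larger at $u_{a'}$ than at $u_a$ by at least $|Pw|^2+|Qw|^2$. Adding the same statement with $a$ and $a'$ exchanged gives
$$
\langle a-a',Pw\rangle\ge2|Pw|^2+2|Qw|^2.
$$
Thus $2|Qw|^2\le|a-a'|\,|Pw|-2|Pw|^2\le|a-a'|^2/8$, which says that $|\Psi(a)-\Psi(a')|\le|a-a'|$.

*Step 4: accuracy.* Compare $u_a$ with $u_a+tv$ for small $t>0$. By minimality, the second expression for $\Omega$, and (4),
$$
0\le12t\|u_a\|\,\|v\|+t\langle\Psi(a),Qv\rangle-t\langle a,Pv\rangle+O(t^2).
$$
Divide by $t$, let $t\to0$, and apply (5). Replacing $v$ by $-v$ gives the absolute value. ∎

*Proof of Proposition 3.* Let $V$ be the space of arrays $(u_{ij})_{i<j}$, with norm $\eta\sqrt{2/\beta}\sum|u_{ij}|r_{ij}$. Put
$$
Pu=\sum u_{ij}(x_i-x_j),\qquad Qu=\sqrt{1+\beta}\sum u_{ij}(y_i-y_j).
$$
The hypothesis of Proposition 2 follows from (3) and the inequality $(s+t)^2\le(1+\beta)s^2+(2/\beta)t^2$. Multiply the resulting map by $\sqrt{1+\beta}$, take $v$ to be a coordinate vector, and use $6\sqrt2<9$. ∎

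Next, we prove Lemma 4 by smoothing the extension of [16].

*Proof of Lemma 4.* Put $L=12M$ and $c_i=y_i/2-b_i/(4L)$. Then
$$
T_i(y)+L|y-y_i|^2=L|y|^2-4L\langle c_i,y\rangle+e_i,\qquad e_i=a_i-\langle b_i,y_i\rangle+L|y_i|^2. \tag{6}
$$
For a probability vector $\alpha$, let $c_\alpha=\sum\alpha_ic_i$, and define
$$
H(y,\alpha)=\sum_i\alpha_i\big(T_i(y)+L|y-y_i|^2-2L|c_i-c_\alpha|^2\big),\qquad h_0(y)=\min_\alpha H(y,\alpha).
$$
By (6), $H-L|y|^2$ is affine in $y$, so $h_0-L|y|^2$ is concave. Also, $H+L|y|^2$ equals $2L|y-c_\alpha|^2$ plus a linear function of $\alpha$. This is jointly convex in $(y,\alpha)$, so $h_0+L|y|^2$ is convex. Therefore $\nabla h_0$ is $2L$-Lipschitz.

With $\xi$ standard Gaussian in $\mathbb R^d$, set
$$
h(y)=\mathbb Eh_0(y+s\xi)-Ls^2d.
$$
For a unit vector $v$ and $j\ge2$, Gaussian integration by parts gives
$$
\partial_v^jh(y)=s^{2-j}\,\mathbb E\big[\partial_v^2h_0(y+s\xi)\,\mathrm{He}_{j-2}(\langle\xi,v\rangle)\big],
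$$
where $\mathrm{He}_{j-2}$ is the Hermite polynomial. The derivative bounds follow by polarization.

It remains to compare $h$ with $T_i$. Taking $\alpha$ concentrated at $i$ gives $h_0\le T_i+L|y-y_i|^2$, and averaging gives the same upper bound for $h$.

For the lower bound, translate so that $y_i=0$, and subtract $T_i$ from all the affine functions. Both operations shift the $c_j$ by a common vector, so they commute with the construction. Compatibility now reads $|a_j|\le M|y_j|^2$ and $|b_j|\le M|y_j|$. Hence
$$
|c_j|\le\tfrac{25}{48}|y_j|,\qquad e_j\ge\tfrac56L|y_j|^2\ge3L|c_j|^2.
$$
Since $\sum\alpha_j|c_j-c_\alpha|^2\le\sum\alpha_j|c_j|^2$, equation (6) yields
$$
h_0(y)\ge L|y|^2+L\min_j\big(|c_j|^2-4\langle c_j,y\rangle\big).
$$
Let $Z$ be the maximum of $|\langle\xi,c_j\rangle|/|c_j|$ over the nonzero $c_j$, with $Z=0$ if there are none. Then $\mathbb EZ^2\le C\log n$. At the point $y+s\xi$, the minimum above is at least $-4(|y|+sZ)^2$. Consequently,
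$$
h(y)\ge-8L|y|^2-CLs^2\log n. \qquad ∎
$$

We now combine these results.

*Proof of Theorem 1.* Let $\mathcal T$ be the convex hull of the unit vectors $(x-x')/|x-x'|$, for distinct $x,x'\in X\cup\{0\}$. Its Gaussian width is $O(\sqrt{\log n})$. Put $y_i=\Phi x_i$. By F1, with probability at least $1-1/n$, all arrays $u$ satisfy
$$
\left|\,\Big|\sum u_{ij}(y_i-y_j)\Big|-\Big|\sum u_{ij}(x_i-x_j)\Big|\,\right|\le\eta\sum|u_{ij}|r_{ij},\qquad\eta=C\sqrt{\frac{\log n}d}\le\frac12. \tag{7}
$$
On this event, $|y_i|\le3/2$ and $(1-\eta)r_{ij}\le|y_i-y_j|\le(1+\eta)r_{ij}$.

The rest of the proof uses only (3), the factor-two comparison of distances, and the fact that both point sets lie in the ball of radius $2$. By (7), these remain true with the two sets exchanged and $2\eta$ in place of $\eta$. The claim about the inverse map therefore needs no separate argument.

*Step 1: values and slopes.* Let $\lambda=\min\{\ell,2\}$. Then $|\nabla g|\le1$ and $[g]_\lambda\le\kappa$, where $\kappa=1$ if $\|g\|_\ell\le1$ and $\kappa=0$ in the linear case. Apply Proposition 3 with $\beta=1$, and set $a_i=g(x_i)$ and $b_i=\Psi(\nabla g(x_i))$. Together with Taylor's theorem, this gives
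$$
|b_i|\le\sqrt2,\qquad|b_i-b_j|\le\sqrt2\,\kappa r_{ij}^{\lambda-1},\qquad|T_i(y_j)-a_j|\le\kappa r_{ij}^\lambda+9\eta r_{ij}. \tag{8}
$$

*Step 2: thinning.* Define $\delta>0$ by $\kappa\delta^\lambda+\eta\delta=c_1\varepsilon$, with $c_1$ to be chosen. Let $I$ index a maximal $\delta$-separated subset of $X$. By (8), the functions $(T_i)_{i\in I}$ are $(\lambda,M)$-compatible, where
$$
M=36(\kappa+\eta\delta^{1-\lambda})=36c_1\varepsilon\delta^{-\lambda}\lesssim\kappa+\eta^\lambda\varepsilon^{1-\lambda}. \tag{9}
$$
The last inequality holds because one of $\kappa\delta^\lambda$ and $\eta\delta$ is at least $c_1\varepsilon/2$.

*Step 3: extension.* If $\ell\le2$, obtain $h$ from F2. If $\ell>2$, obtain it from Lemma 4 with $s=\delta/\sqrt{\log n}$. Every $j$ has some $i\in I$ with $r_{ij}\le\delta$, and so
$$
|h(y_j)-g(x_j)|\le|h(y_j)-T_i(y_j)|+|T_i(y_j)-a_j|\overset{(a)}\le CM\delta^\lambda+9c_1\varepsilon\overset{(b)}\le\varepsilon.
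$$
Here (a) uses F2 or Lemma 4 together with (8). Step (b) holds for a small constant $c_1$, since $M\delta^\lambda=36c_1\varepsilon$.

*Step 4: the norm.* Multiplying by $\chi$ does not change the values $h(y_j)$.

If $\ell\le2$, then $[h]_\ell\lesssim M$, and $h$ and $\nabla h$ are $O(1)$ at $y_i$ for $i\in I$. Hence $\|\chi h\|_\ell\lesssim1+M\lesssim\Lambda$.

If $\ell>2$, Lemma 4 gives $|h|\lesssim1+M$ on the ball of radius $4$ and $\|D^2h\|\lesssim M$ everywhere. Thus $|\nabla h|\lesssim1+M$ on the ball of radius $3$. Interpolating between the bounds on $D^kh$ and $D^{k+1}h$ gives $[h]_\ell\lesssim Ms^{2-\ell}$. The derivatives of orders $2,\dots,k$ are $O(M+Ms^{2-\ell})$. Since $s^{-2}=M\log n/(36c_1\varepsilon)$,
$$
\|\chi h\|_\ell\lesssim1+M+Ms^{2-\ell}\lesssim1+M^{\ell/2}\Big(\frac{\log n}\varepsilon\Big)^{\ell/2-1}.
$$
By (9), $M\lesssim\kappa+\eta^2/\varepsilon$. The case $\kappa=1$ gives the general bound, and $\kappa=0$ gives (2). ∎

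*Proof of Proposition 5.* Work on the event (7), where now $\eta\le\gamma/8$. Apply Proposition 3 with $\beta=\gamma/2$, and define $a_i$ and $b_i$ as before. Take a maximal $\delta$-separated subset of $X$ with $\delta=36\eta\beta^{-3/2}$. For pairs in this subset, $9\eta\beta^{-1/2}r_{ij}\le\beta r_{ij}^2/4$. Applying F3 to $g$, we obtain
$$
\Big|a_j-a_i-\tfrac12\langle b_i+b_j,y_j-y_i\rangle\Big|\le\frac{1+\beta}4r_{ij}^2-\frac{|b_i-b_j|^2}{4(1+\beta)}.
$$
Since $|y_i-y_j|\ge(1-\eta)r_{ij}$, the condition of F3 holds in $\mathbb R^d$ with $M=(1+\beta)/(1-\eta)^2\le1+\gamma$. As in Step 3 above, the resulting extension has error $O(\delta^2)=O(\eta^2\gamma^{-3})$ on $X$. This is at most $\varepsilon$ for the stated $d$. ∎

## V. Proofs of Lower Bounds

The hard datasets contain small clusters, on which a smooth function of the reduced data is nearly a polynomial. We first find signs that polynomials cannot produce, wherever the reduced points are placed.

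**Lemma 9.** *Let $k\ge1$, $q=\lceil20\log_2(k+1)\rceil$, $p=qd$, and $n\ge q\binom{d+k}k$. There is a matrix $S\in\{\pm1\}^{n\times p}$ such that no points $y_i\in\mathbb R^d$ and polynomials $\pi_j$ of degree at most $k$ satisfy $S_{ij}\pi_j(y_i)>0$ for all $i,j$.*

*Proof.* The $np$ numbers $\pi_j(y_i)$ are polynomials of degree at most $k+1$ in the coordinates of the $y_i$ and the coefficients of the $\pi_j$. The number of variables is
$$
V=nd+p\binom{d+k}k\le\frac{2np}q.
$$
The bound in F5 increases with $V$ in this range. Hence at most $(2e(k+1)q)^{2np/q}$ sign matrices occur. Our choice of $q$ gives $2\log_2(2e(k+1)q)<q$, so this number is less than $2^{np}$. ∎

*Proof of Theorem 6.* There is $c_0\in(0,1]$, depending only on $\ell$, such that $\|c_0\chi g\|_\ell\le1$ whenever $g$ is a linear or quadratic form of operator norm at most $1$. Also, the function $g=1$ shows that $K^*_\ell\ge1/2$.

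Let $K>K^*_\ell(n,d,\varepsilon)$, and let $X$ lie in the ball of radius $\delta\le1$. There is a 1-Lipschitz $\phi$ with inflation below $K$. Write $y_i=\phi(x_i)$. These points have diameter at most $2\delta$. By (1) and Taylor's theorem, each $g$ with $\|g\|_\ell\le1$ has a polynomial $\pi$ of degree at most $k$ such that
$$
|g(x_i)-\pi(y_i)|\le\varepsilon+K(2\delta)^\ell\qquad\text{for all }i. \tag{10}
$$

*Part 1.* Here $k=1$. Take $x_i=\delta e_i\in\mathbb R^n$, where the $e_i$ are the standard basis vectors. Apply F4 to the subspace defined by $\sum z_i=0$ and $\sum z_iy_i=0$. It contains a vector with $\|z\|_1=1$ and $|z|\ge\rho$, where $\rho=c\sqrt{\log n/d}$ does not depend on $\phi$ or $\delta$.

Use $g(x)=c_0\chi(x)\langle z/|z|,x\rangle$ in (10), and sum against $z$. The polynomial drops out, leaving
$$
c_0\delta\rho\le\varepsilon+K(2\delta)^\ell.
$$
Choose $\delta=2\varepsilon/(c_0\rho)$. If $\delta\le1$, we obtain $K\gtrsim\rho^\ell\varepsilon^{1-\ell}$. Otherwise $\rho^\ell\varepsilon^{1-\ell}\lesssim1$, and the same conclusion follows from $K\ge1/2$. Since $\varepsilon^{1-\ell/2}\le1$, this proves part 1.

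*Part 2.* The assumption on $d$ lets us take $S$ from Lemma 9. Consider two instances, each with $p$ functions.

- *Linear:* $x_i=\delta p^{-1/2}(S_{i1},\dots,S_{ip})$ and $g_j(x)=c_0\chi(x)\langle e_j,x\rangle$. Put $\tau=c_0\delta/\sqrt p$.
- *Quadratic:* $x_i=\delta e_i$ and $g_j(x)=c_0\chi(x)\sum_iS_{ij}\langle e_i,x\rangle^2$. Put $\tau=c_0\delta^2$.

In both cases $g_j(x_i)=\tau S_{ij}$. If the right side of (10) were less than $\tau$, the corresponding polynomials would realize $S$, contradicting Lemma 9.

Choosing $\delta$ so that $\tau=2\varepsilon$ therefore gives $K\ge\varepsilon(2\delta)^{-\ell}$. This is of order $d^{-\ell/2}\varepsilon^{1-\ell}$ in the first instance and $\varepsilon^{1-\ell/2}$ in the second. If the required $\delta$ exceeds $1$, the bound again follows from $K\ge1/2$.

*Part 3.* Put $N=n-1$ and $X=\{0,\delta e_1,\dots,\delta e_N\}$. Translate so that $\phi(0)=0$; then $y_i=\phi(\delta e_i)$ satisfies $|y_i|\le\delta$. For $\xi\in\{\pm1\}^N$, let
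$$g(x)=c_0\chi(x)\sum_i\xi_i\langle e_i,x\rangle^2,$$
and let $h$ satisfy (1) with $\|h\|_\ell\le K$. With $\lambda=\min\{\ell,3\}>2$, we have
$$
|h(0)|\le\varepsilon,\qquad|\nabla h(0)|\le K,\qquad\|D^2h(0)\|_F\le K\sqrt d,\qquad[h]_\lambda\le K.
$$
Expanding $h$ to second order at the origin gives
$$
c_0\delta^2=\frac1N\sum_i\xi_ig(\delta e_i)\le2\varepsilon+K\Big|\frac1N\sum_i\xi_iy_i\Big|+\frac{K\sqrt d}2\Big\|\frac1N\sum_i\xi_iy_iy_i^{\mathsf T}\Big\|_F+K\delta^\lambda.
$$
Average over uniformly random $\xi$, bounding each expected norm by its root mean square:
$$
c_0\delta^2\le2\varepsilon+\frac{K\delta}{\sqrt N}+\frac{K\delta^2}2\sqrt{\frac dN}+K\delta^\lambda.
$$
Take $\delta=(c_0/(6K))^{1/(\lambda-2)}$, and suppose that $\varepsilon\le c_0\delta^2/12$ and $N\ge(6K/(c_0\delta))^2$. Then the first, second, and fourth terms on the right are each at most $c_0\delta^2/6$. It follows that $d\ge c_0^2N/K^2$. ∎

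*Proof of Corollary 7.* First let $\ell\le2$. At $d=\lceil C\varepsilon^{-2+2/\ell}\log n\rceil$ we have $\Lambda=O(1)$, so Theorem 1 gives the upper bound. Now take $d=\lfloor c'\varepsilon^{-2+2/\ell}\log n\rfloor$, with $c'$ small in terms of $\ell$ and $K$. For small $\varepsilon_0$ and large $n$, this $d$ lies in the range of Theorem 6, part 1, which gives $K^*_\ell>K$. Monotonicity excludes all smaller $d$.

For $\ell>2$, the lower bound is Theorem 6, part 3. For the upper bound, identify the span of $X$ with a subspace of $\mathbb R^n$ and restrict $g$ to it. ∎

*Proof of Proposition 8.* Take $S$ from Lemma 9 with $k=\ell-1$. Let $v_i=p^{-1/2}(S_{i1},\dots,S_{ip})$ and $\delta=2\varepsilon\sqrt p\le1$. The feature vectors are the $v_i$ and the $\delta v_i$, and the loss is $f(x;\theta)=\frac12(\langle\theta,x\rangle+1)^2$. At $\theta=0$ and $x=\delta v_i$, its $j$th partial derivative equals $2\varepsilon S_{ij}$.

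The map $\phi$ is affine and each $\phi(v_i)$ lies in $[0,1]^d$. Hence the points $y_i=\phi(\delta v_i)$ have $\|\cdot\|_1$-diameter at most $\delta d$. On these points, each $h_j$ is within $L_h(\delta d)^\ell$ of its Taylor polynomial of degree $\ell-1$. If $L_h(\delta d)^\ell<\varepsilon$, these polynomials realize $S$, a contradiction. Therefore $(L_h/\varepsilon)^{1/\ell}\ge1/(\delta d)$. ∎

## VI. Conclusion

We showed that Hölder classes admit a JL lemma exactly up to order two. For $1<\ell\le2$, the dimension $\Theta(\varepsilon^{-2+2/\ell}\log n)$ is necessary and sufficient. Above order two, a worst-case dataset needs dimension proportional to $n$. For interpolation-based ERM, this means that smoothness must be checked on the reduced data, since it does not follow from smoothness of the original loss.

Two gaps remain for $\ell>2$. Our bounds on the inflation differ by a power of $\log n$, and we have not determined its exact order for $d$ between $n^{1/k}$ and $n$. It would also be interesting to know whether Hilbert–Schmidt bounds on the derivatives of $g$, which exclude our quadratic examples, restore a JL lemma at every order.
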